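\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}

\usepackage{mathtools}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\fa}{\m{a}}
\newcommand{\fb}{\m{b}}
\newcommand{\core}[1]{{\ulcorner #1 \urcorner}}
\newcommand{\block}[1]{\langle #1 \rangle}
\newcommand{\lc}{\operatorname{lc}}
\newcommand{\off}{\operatorname{off}}

\title{Two-Dimensional Matrix Termination over $\pmb{\NN}$ is Undecidable
for a Single String Rewrite Rule}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Two-Dimensional Matrix Termination of a Single String Rule}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Equational logic and rewriting}
\keywords{string rewriting, termination, matrix interpretations,
undecidability}

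\nolinenumbers
\hideLIPIcs

\begin{document}

\maketitle

\begin{abstract}
The existence of a linear interpretation over $\NN$ that orients a given
term rewrite rule is known to be undecidable. The proof relies on function
symbols with several arguments. We obtain an undecidability result for a
single \emph{string} rewrite rule: for every fixed $d \geqslant 2$, no
algorithm decides whether such a rule is oriented by a matrix interpretation
of dimension $d$ over $\NN$. Twelve letters suffice in dimension two, and two
letters suffice from dimension twelve on. The problem stays undecidable for
rules known to be orientable in dimension $d+1$. Dimension two is optimal: we
show that linear and polynomial termination of a single string rule are
decidable over the naturals, the rationals and the reals.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Mitterwallner, Middeldorp and Thiemann~\cite{MMT23} showed that no algorithm
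can tell whether a term rewrite rule is oriented by some linear
interpretation over $\NN$. Their work followed the undecidability of
polynomial termination~\cite{MM22}. In~\cite{MMT24} they also treated
polynomials of arbitrary degree over $\NN$, $\QQ$ and $\RR$, again for a
single rule. Like the older single-rule results on termination~\cite{D92} and
on the termination hierarchy~\cite{GMOZ97}, these proofs use function symbols
with several arguments, through which one rule imposes several constraints at
once. Strings offer no such device. Termination is undecidable for three
string rules~\cite{MS05}, and its decidability for one string rule is a
long-standing open problem; see~\cite{K26} for a recent account. We know of
no termination method whose applicability has previously been proved
undecidable for a single string rule.

This paper shows that matrix interpretations~\cite{HW06,EWZ08}, one of the
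main techniques in termination tools for strings, are such a method. Tools
search for an interpretation over $\NN$ of a chosen dimension $d$. We prove
that this search problem is undecidable for a single rule over an alphabet
$\Sigma$ whenever
\[
(d-1)(|\Sigma|-1) \geqslant 11 .
\]
This includes dimension two with twelve letters and dimension twelve with two
letters. It holds even if the rule is promised to have an interpretation of
dimension $d+1$.

Our second result shows that the step from numbers to vectors is necessary.
We characterize the string rules that are linearly or polynomially
terminating over $\NN$, $\QQ$ or $\RR$, and deduce that all six properties
are decidable. Hence, for a single string rule over an arbitrary alphabet,
matrix termination over $\NN$ in dimension $d$ is decidable exactly when
$d = 1$.

The undecidability result concerns natural entries and a fixed dimension.
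With real entries and a fixed dimension the problem is decidable by Tarski's
theorem~\cite{T51}. We leave rational entries and unbounded dimension open
for single string rules. All rules in our reduction terminate, so the
termination problem for one string rule is not settled here.

As in~\cite{MMT23}, we reduce from Hilbert's tenth problem and let
coefficients of the interpretation play the role of the unknowns. We also use
the standard reading of matrix interpretations as weighted
automata~\cite{HW06,GW09}. In the classical undecidability results for these
automata~\cite{SS78} the automaton is given and a word is sought. Here two
words are given and the automaton is sought, so the difficulty is to exclude
every unintended automaton with one inequality. The following variant of the
decision problem in~\cite[Lemma~1]{MMT23} suits this purpose.

\begin{lemma}
\label{lem:DP}
No algorithm solves the following problem: \\
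\begin{tabular}[t]{@{\quad}ll}
instance: & $P, Q \in \NN[x_1,\dots,x_9]$, both with constant term at least
$2$ \\
question: & is there a $\xi \in \NN^9$ with $P(\xi) > Q(\xi)$?
\end{tabular}
\end{lemma}

\begin{proof}
By Matiyasevich's nine unknowns theorem, proved in~\cite{J82}, it is
undecidable whether a polynomial $R \in \ZZ[x_1,\dots,x_9]$ has a zero in
$\NN^9$. Separate the positive and negative coefficients to write
$1 - R^2 = P - Q$, and add $2$ to both $P$ and $Q$. For $\xi \in \NN^9$ we
then have $P(\xi) > Q(\xi)$ exactly when $R(\xi) = 0$.
\end{proof}

\section{Undecidability of Matrix Termination over $\NN$}
\label{sec:matrix}

A word $c_1 \cdots c_k$ stands for the term $c_1(\cdots c_k(x) \cdots)$. A
matrix interpretation of dimension $d$ in the sense of~\cite{EWZ08} assigns
to every letter $c$ an affine map $\vec{x} \mapsto F_c\vec{x} + \vec{f}_c$
on $\NN^d$, with natural entries and $(F_c)_{1,1} \geqslant 1$. We represent
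this map by the $(d+1) \times (d+1)$ matrix
\[
[c] = \begin{pmatrix} F_c & \vec{f}_c \\ 0 & 1 \end{pmatrix}
\]
and put $[c_1 \cdots c_k] = [c_1] \cdots [c_k]$. The interpretation
\emph{orients} a rule $\ell \to r$, and thereby proves its termination, if
\[
[\ell] \geqslant [r] \text{ entrywise} \qquad\text{and}\qquad
[\ell]_{1,d+1} > [r]_{1,d+1} .
\]
For $d = 1$ these are the linear interpretations over $\NN$. Hofbauer and
Waldmann~\cite{HW06} also allow $[c]$ to be any $(d+1) \times (d+1)$ matrix
over $\NN$ with $[c]_{1,1} \geqslant 1$ and $[c]_{d+1,d+1} \geqslant 1$. We
call this an \emph{extended} interpretation of dimension $d$. Our reduction
works for both notions.

An extended interpretation is a graph on the \emph{states} $1,\dots,d+1$. It
has an edge from $i$ to $j$ with label $c$ and weight $[c]_{i,j}$ whenever
this entry is non-zero. The weight of a path is the product of its edge
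weights, and $[w]_{i,j}$ is the total weight of the paths from $i$ to $j$
labelled $w$. Every edge has weight at least $1$, so inserting edges into a
path never lowers its weight. The states $1$ and $d+1$ carry a loop for every
letter.

We now encode polynomials in $x_1,\dots,x_n$ as words. Fix $d \geqslant 2$
and an alphabet $\Sigma$ with
\[
(d-1)(|\Sigma|-1) \geqslant n+2 ,
\]
and fix distinct letters $\fa, \fb \in \Sigma$. A \emph{syllable} is a word
$\fa^i c$ with $i \geqslant 0$ and $c \in \Sigma \setminus \{\fa\}$. Every
word is uniquely a sequence of syllables followed by a power of $\fa$. There
are $(d-1)(|\Sigma|-1)$ syllables of length less than $d$.

\begin{definition}
\label{def:encoding}
Let $S, Y, X_1, \dots, X_n$ be distinct syllables of length less than $d$,
where $S = \fa^{d-2}\fb$. The \emph{core} and the \emph{block} of a monomial
$M = x_{i_1} \cdots x_{i_k}$, with $k \geqslant 0$ and
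$i_1 \leqslant \cdots \leqslant i_k$, are the words
\begin{align*}
\core{M} &= SX_{i_1}\,SX_{i_2} \cdots SX_{i_k}\,SS &
\block{M} &= \fb\,Y^{d+1}\,\core{M}\,Y^{d+1} .
\end{align*}
\end{definition}

\begin{example}
Let $n = 1$. For $d = 2$ and $\Sigma = \{\fa,\fb,\m{x},\m{y}\}$ we can take
$S = \fb$, $Y = \m{y}$ and $X_1 = \m{x}$, which gives
$\block{x_1^2} = \m{b\;yyy\;bx\;bx\;bb\;yyy}$. For $d = 4$ two letters are
enough, with $S = \m{aab}$, $Y = \m{ab}$ and $X_1 = \fb$.
\end{example}

\begin{definition}
\label{def:rule}
Let $P, Q \in \NN[x_1,\dots,x_n]$ have constant terms at least $2$. Repeating
monomials as necessary, write $P = M_1 + \cdots + M_p$ and
$Q = N_1 + \cdots + N_q$ with all coefficients equal to $1$. Note that
$p \geqslant 2$. Put
\[
\ell = \fa^d\,\block{M_1}\,\fa^{d-1}\,\block{M_2}\,\fa^{d-1} \cdots
\fa^{d-1}\,\block{M_p}\,\fa^d .
\]
A \emph{broken copy} of $\ell$ is obtained by inserting, into each of the $p$
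cores, one word of the form $u\,\fa^d\,v$ with $u,v \in \Sigma^*$ and
$|u|,|v| \leqslant d$. The word and its position are chosen separately for
each core, and the two ends of the core are allowed positions. Let $J$ be a
concatenation of all broken copies, each taken $(d+1)^{|\ell|}$ times, and
put
\[
r = J\,\fa^d\,\block{N_1}\,\fa^d\,\block{N_2}\,\fa^d \cdots
\fa^d\,\block{N_q}\,\fa^d\,J .
\]
The system $\mathcal{R}$ consists of the single rule $\ell \to r$.
\end{definition}

There are finitely many broken copies, so $\mathcal{R}$ is computable from
$P$ and $Q$. The intended interpretation gives an intact block far more
weight than a broken one. It therefore compares $P$ with $Q$ and is not
disturbed by $J$. In an arbitrary interpretation, every path for $\ell$ that
can be adapted to a broken copy is outweighed by a path through $J$. A path
that cannot be adapted uses up all available states, and this forces the
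cores to be evaluated as products of natural numbers.

We begin with the intended interpretations. For $e \geqslant 2$, an
\emph{$e$-run} of a word $w$ is an occurrence in $w$ of a factor
$c\,C_1 \cdots C_h\,\fa$, where $c \neq \fa$ is a letter, $h \geqslant 0$,
and $C_1,\dots,C_h$ are syllables of length less than $e$. We call the $C_i$
the syllables of the run. They are consecutive syllables of $w$.

\begin{lemma}
\label{lem:runs}
Let $e \geqslant 2$ and let $\omega$ assign a natural number to every
syllable of length less than $e$. There is a matrix interpretation of
dimension $e$ such that
\begin{enumerate}
\item
$[w]_{1,e+1}$ is the sum of $\omega(C_1) \cdots \omega(C_h)$ over all
$e$-runs $c\,C_1 \cdots C_h\,\fa$ of $w$, and
\item
every other entry of $[w]$ has the same value for all words $w$ that begin
and end with $\fa^{e-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give the states $1$ and $e+1$ a loop of weight $1$ for every letter. For the
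letter $\fa$ add the edges $i \to i+1$ for $2 \leqslant i < e$ and the edge
$2 \to e+1$, all of weight $1$. For every $c \neq \fa$ add the edge $1 \to 2$
of weight $1$, and set $[c]_{i,2} = \omega(\fa^{i-2}c)$ for
$2 \leqslant i \leqslant e$. All remaining entries are zero. The last row of
each matrix is $(0,\dots,0,1)$, as required.

A path from $1$ to $e+1$ leaves state $1$ on a letter $c \neq \fa$ and
arrives in state $2$. Between two consecutive visits to state $2$ it reads a
syllable $C$ of length less than $e$, with weight $\omega(C)$. Finally it
moves from $2$ to $e+1$ on a letter $\fa$. The path is determined by the
resulting run, and every run with non-zero product arises in this way. This
proves the first claim.

Let $w$ begin and end with $\fa^{e-1}$. No path within the states
$2,\dots,e$ is labelled $\fa^{e-1}$, and these states cannot be entered from
state $1$ on the letter $\fa$. Hence $[w]_{1,1} = 1$ and $[w]_{1,i} = 0$ for
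$2 \leqslant i \leqslant e$. A path labelled $w$ that starts in one of the
states $2,\dots,e$ must take the edge $2 \to e+1$ as its first step. So rows
$2$ and $e+1$ of $[w]$ equal $(0,\dots,0,1)$, and rows $3,\dots,e$ are zero.
\end{proof}

For $e = 2$ this interprets $\fa$ as $(s,t) \mapsto (s,1)$ and every other
letter $c$ as $(s,t) \mapsto (s+t,\omega(c)\,t)$. Next we count how often $Y$
occurs in runs.

\begin{lemma}
\label{lem:count}
\begin{enumerate}
\item
A $d$-run of $\ell$ or $r$ has at most $2d+2$ syllables equal to $Y$. The
runs attaining this bound are the $p$ factors $\block{M_j}\,\fa$ of $\ell$
and the $q$ factors $\block{N_j}\,\fa$ of $r$ displayed in
Definition~\ref{def:rule}.
\item
A $(d+1)$-run of $r$ has at most $4d+2$ syllables equal to $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The initial $\fb$ of every block, intact or broken, ends a syllable of length
at least $d$. So the syllables of a $d$-run lie within one block. After its
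initial $\fb$, an intact block consists of syllables of length less than $d$.
Exactly $2d+2$ of them equal $Y$, including the first and the last.

Inserting $u\,\fa^d\,v$ into a core replaces one syllable of the block by
several. The one containing the inserted $\fa^d$ has length greater than $d$;
call it the \emph{break}. At most $|u| \leqslant d$ of the new syllables
precede the break, and at most $|v| \leqslant d$ follow it. So a broken block
has at most $2d+1$ syllables $Y$ on either side of its break. A break is not
a syllable of any $d$-run or $(d+1)$-run. This proves the first claim.

In $r$, the first $\fb$ of each broken copy and of each $\block{N_j}$ ends a
syllable of length greater than $d$. So the syllables of a $(d+1)$-run lie in
one $\block{N_j}$ or in one broken copy. In the first case at most $2d+2$ of
them equal $Y$. In the second case they cover at most the part of one block
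after its break and the part of the next block before its break, which gives
at most $2(2d+1)$.
\end{proof}

We turn to arbitrary interpretations. Call a state \emph{soft} if its
strongly connected component contains a non-empty cycle with all edges
labelled $\fa$, and \emph{rigid} otherwise. The states $1$ and $d+1$ are
soft. A path is \emph{rigid} if all its states, including the first and the
last, are rigid.

\begin{lemma}
\label{lem:rigid}
Consider an extended interpretation of dimension $d$.
\begin{enumerate}
\item
From every soft state to itself there is a path labelled $u\,\fa^d\,v$ for
some words $u,v$ with $|u|,|v| \leqslant d$.
\item
No rigid path is labelled $\fa^{d-1}$.
\item
Suppose some path from $1$ to $d+1$ has a rigid subpath labelled $SS$. Then
all rigid paths labelled $S$ start in the same state $z$. Moreover, every
path from $1$ to $d+1$ that visits a rigid state first stays in state $1$,
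then moves among rigid states, and finally stays in state $d+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, take a shortest path to an $\fa$-cycle in the same
component, follow the cycle for $d$ steps, and return by a shortest path.
There are $d+1$ states, so shortest paths have length at most $d$.

A rigid path labelled by a power of $\fa$ cannot repeat a state. There are at
most $d-1$ rigid states, which gives the second claim.

For the third claim, recall that $S = \fa^{d-2}\fb$. A rigid path labelled
$\fa^{d-2}$ visits $d-1$ distinct states. Such a path exists by assumption,
so the rigid states are exactly $2,\dots,d$, and every such path visits all
of them. If two such paths visited some pair of states in opposite orders,
these states would lie on an $\fa$-cycle. Hence there is just one such path.
Let $z$ be its first state.

The first half of a rigid path labelled $SS$ leads from $z$ through all rigid
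states back to $z$. Softness is a property of components, so the rigid states
form a strongly connected component $K$. By assumption, $K$ is reachable from
$1$ and $d+1$ is reachable from $K$. An edge from $K$ to $1$, from $d+1$ to
$K$, or from $d+1$ to $1$ would put a soft state into $K$. So there is no
such edge, and paths have the stated shape.
\end{proof}

\begin{theorem}
\label{thm:main}
For $d$, $\Sigma$, $P$, $Q$ and $\mathcal{R}$ as above, the following are
equivalent:
\begin{enumerate}
\item
$P(\xi) > Q(\xi)$ for some $\xi \in \NN^n$,
\item
a matrix interpretation of dimension $d$ orients $\mathcal{R}$,
\item
an extended interpretation of dimension $d$ orients $\mathcal{R}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $P(\xi) > Q(\xi)$. Apply Lemma~\ref{lem:runs} with $e = d$,
$\omega(X_i) = \xi_i$, $\omega(Y) = y$, and $\omega = 1$ on all other
syllables. Both $\ell$ and $r$ begin and end with $\fa^d$, so $[\ell]$ and
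$[r]$ agree outside the entry $(1,d+1)$. The run $\block{M}\,\fa$ contributes
$M(\xi)\,y^{2d+2}$ to this entry. By Lemma~\ref{lem:count}(1),
\[
[\ell]_{1,d+1} - [r]_{1,d+1} = \bigl(P(\xi) - Q(\xi)\bigr)\,y^{2d+2} + E(y)
\]
for a polynomial $E$ of degree at most $2d+1$. This is positive for large
$y \in \NN$. So the first statement implies the second, which trivially
implies the third.

Now fix an extended interpretation of dimension $d$ with
$[\ell]_{1,d+1} > [r]_{1,d+1}$. By an \emph{$\ell$-path} or \emph{$r$-path}
we mean a path from $1$ to $d+1$ with that label. An $\ell$-path is
\emph{heavy} if it reads at least one of the $p$ cores along a rigid subpath,
and \emph{light} otherwise. Let $L$ be the total weight of the light paths.

\smallskip\noindent\emph{Light paths.}
A light path $\pi$ visits a soft state in each core. At one such visit per
core, insert the closed path from Lemma~\ref{lem:rigid}(1). The resulting
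path $\pi'$ leads from $1$ to $d+1$ and is labelled by a broken copy of
$\ell$. There are at most $(d+1)^{|\ell|}$ light paths. So among the copies
that make up the prefix $J$ of $r$, we can reserve for each $\pi$ its own
copy equal to the label of $\pi'$. Let $\pi^*$ be the $r$-path that stays in
state $1$ up to this copy, follows $\pi'$ through it, and then stays in state
$d+1$. Its weight is at least that of $\pi$.

If the copy reserved for $\pi_1$ precedes the one reserved for $\pi_2$, then
at the end of the former $\pi_1^*$ is in state $d+1$ and $\pi_2^*$ is in
state $1$. So the map $\pi \mapsto \pi^*$ is injective. Consequently, the
$r$-paths that are in state $d+1$ after the prefix $J$ have total weight at
least $L$.

\smallskip\noindent\emph{Heavy paths.}
Since $[\ell]_{1,d+1} > [r]_{1,d+1} \geqslant L$, there is a heavy path.
Every core ends with $SS$, so Lemma~\ref{lem:rigid}(3) applies and yields a
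rigid state $z$. Define the natural numbers
\begin{align*}
\xi_i &= [SX_i]_{z,z} \quad (1 \leqslant i \leqslant n) &
\kappa &= [\fa^{d-1}\fb\,Y^{d+1}]_{1,z} \cdot
[SS\,Y^{d+1}\fa^{d-1}]_{z,d+1} .
\end{align*}
For a word $w$, let $\lambda(w)$ and $\rho(w)$ be the weights of the paths
labelled $w$ that stay in state $1$ and in state $d+1$, respectively. Both
depend only on how often each letter occurs in $w$, and are weakly increasing
in these numbers.

Each block $\block{M}$ displayed in Definition~\ref{def:rule} determines a
factorization $u\,\fa^{d-1}\block{M}\,\fa^{d-1}\,v$ of $\ell$ or $r$. Call an
$\ell$-path or $r$-path \emph{aligned} with this block if
\begin{itemize}
\item
it stays in state $1$ while reading $u$ and in state $d+1$ while reading $v$,
and
\item
it is in state $z$ at the start of each of the factors
$SX_{i_1},\dots,SX_{i_k},SS$ that make up $\core{M}$.
\end{itemize}
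Cutting paths at these positions shows that the paths aligned with the block
have total weight
\begin{equation}
\label{eq:aligned}
\lambda(u) \cdot \kappa \cdot M(\xi) \cdot \rho(v) .
\end{equation}

Suppose an $\ell$-path reads $\core{M_j}$ along a rigid subpath. By
Lemma~\ref{lem:rigid}(3) it satisfies the second condition for
$\block{M_j}$, and its visits to rigid states are contiguous. By
Lemma~\ref{lem:rigid}(2) these visits reach neither the start of the factor
$\fa^{d-1}$ before the block nor the end of the factor $\fa^{d-1}$ after it.
So the first condition holds as well. Thus every heavy path is aligned with
some $\block{M_j}$. For these blocks $\lambda(u) \leqslant \lambda(\ell)$ and
$\rho(v) \leqslant \rho(\ell)$, and summing \eqref{eq:aligned} gives
\begin{equation}
\label{eq:upper}
[\ell]_{1,d+1} \leqslant L + \lambda(\ell)\,\rho(\ell)\,\kappa\,P(\xi) .
\end{equation}

For a block $\block{N_j}$ of $r$, both $u$ and $v$ contain $J$, and $J$
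contains every letter at least as often as $\ell$ does. Hence
$\lambda(u) \geqslant \lambda(\ell)$ and $\rho(v) \geqslant \rho(\ell)$. No
path is aligned with two of these blocks, since at the start of the earlier
core it would be both in state $z$ and in state $1$. Furthermore, aligned
$r$-paths are in state $1$ after the prefix $J$, so they differ from all
paths $\pi^*$. Therefore
\begin{equation}
\label{eq:lower}
[r]_{1,d+1} \geqslant L + \lambda(\ell)\,\rho(\ell)\,\kappa\,Q(\xi) .
\end{equation}
From \eqref{eq:upper}, \eqref{eq:lower} and
$[\ell]_{1,d+1} > [r]_{1,d+1}$ we obtain $P(\xi) > Q(\xi)$.
\end{proof}

\begin{corollary}
\label{cor:main}
Fix $d \geqslant 2$ and $\Sigma$ with $(d-1)(|\Sigma|-1) \geqslant 11$. It is
undecidable whether a single string rule over $\Sigma$ is oriented by a
matrix interpretation of dimension $d$ over $\NN$. The same holds for
extended interpretations.
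\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:DP} with Theorem~\ref{thm:main} for $n = 9$.
\end{proof}

The blocks of $\ell$ are separated by $\fa^{d-1}$, whereas the breaks and the
separators between the blocks $\block{N_j}$ use $\fa^d$. One additional
dimension is enough to detect this difference, whatever $P$ and $Q$ are.

\begin{lemma}
\label{lem:next}
The system $\mathcal{R}$ is oriented by a matrix interpretation of dimension
$d+1$. In particular, it is terminating.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:runs} with $e = d+1$, $\omega(Y) = y$, and $\omega = 1$
on all other syllables. Since $\ell$ and $r$ begin and end with $\fa^d$, only
the entry $(1,d+2)$ needs to be compared. The syllable $\fa^{d-1}\fb$ has
length less than $d+1$, so
$\block{M_1}\,\fa^{d-1}\block{M_2}\,\fa$ is a $(d+1)$-run of $\ell$. Hence
$[\ell]_{1,d+2} \geqslant y^{4d+4}$. By Lemma~\ref{lem:count}(2),
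$[r]_{1,d+2}$ is a polynomial in $y$ of degree at most $4d+2$. So the rule is
oriented for large $y$.
\end{proof}

\begin{corollary}
\label{cor:relative}
The problems of Corollary~\ref{cor:main} remain undecidable for rules that
are oriented by a matrix interpretation of dimension $d+1$ over $\NN$. \qed
\end{corollary}

Padding with zeros raises the dimension of an interpretation. It follows that
the least dimension of a matrix interpretation over $\NN$ cannot be computed,
even for single rules over two letters that are known to have one. Also, for
$d$ and $\Sigma$ as in Corollary~\ref{cor:main}, no computable function of
the rule bounds the entries needed in dimension $d$, since such a bound would
make the search finite.

\section{Polynomial Termination over $\NN$, $\QQ$ and $\RR$}
\label{sec:polynomial}

In this section letters are interpreted by univariate polynomials over
$\DD \in \{\NN,\QQ,\RR\}$, and $[c_1 \cdots c_k]$ denotes the composition
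$[c_1] \circ \cdots \circ [c_k]$. We use the definitions of~\cite{NM14}. The
carrier is $\DD_{\geqslant 0}$, ordered by $x >_\delta y$ if
$x - y \geqslant \delta$, for some positive $\delta \in \DD$. Over $\NN$ we
have $\delta = 1$ and integer coefficients, and otherwise the coefficients
lie in $\DD$. Each $[c]$ must map the carrier to itself and preserve
$>_\delta$. A rule $\ell \to r$ is \emph{polynomially terminating} over $\DD$
if some such interpretation satisfies $[\ell](x) >_\delta [r](x)$ on the
whole carrier. It is \emph{linearly terminating} if moreover all $[c]$ can be
taken linear.

In such an interpretation every $[c]$ is non-constant with positive leading
coefficient $\lc([c])$. If $[c] = \alpha x + \gamma$ then
$\alpha \geqslant 1$ and $\gamma \geqslant 0$. To construct interpretations
it is enough to consider large arguments, by the following standard
observation.

\begin{lemma}
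\label{lem:shift}
Suppose the letters are assigned polynomials $[c] \in \ZZ[x]$ such that
$[c](x) \geqslant x$ and $[\ell](x) > [r](x)$ for all large $x$. Then
$\ell \to r$ is polynomially terminating over $\NN$, $\QQ$ and $\RR$.
\end{lemma}

\begin{proof}
Replace each $[c](x)$ by $[c](x+t) - t$ for a large $t \in \NN$. By Taylor's
formula the new polynomials have natural coefficients and a positive
coefficient of $x$. The difference of the two sides becomes
$[\ell](x+t) - [r](x+t)$, which has natural coefficients and a positive
constant term. So $\delta = 1$ works in all three domains.
\end{proof}

Write $|w|_c$ for the number of occurrences of $c$ in $w$. We first separate
rules by their letter counts, as is familiar from the study of grid
rules~\cite{G02}.

\begin{definition}
\label{def:critical}
For a rule $\ell \to r$ let $A = \{c \in \Sigma \mid |\ell|_c = |r|_c\}$ and
$B = \Sigma \setminus A$. The rule is \emph{critical} if $|\ell|_b < |r|_b$
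for all $b \in B$, and erasing the letters of $B$ turns $\ell$ and $r$ into
the same word. For a critical rule and $b \in B$ we define a polynomial in
indeterminates $(t_a)_{a \in A}$ by
\[
\Delta_b = \sum_{\ell = ubv} t^u - \sum_{r = ubv} t^u ,
\qquad\text{where}\quad t^u = \prod_{a \in A} t_a^{|u|_a} .
\]
The sums range over the occurrences of $b$.
\end{definition}

\begin{lemma}
\label{lem:noncritical}
A rule that is not critical is linearly terminating over $\NN$, $\QQ$ and
$\RR$.
\end{lemma}

\begin{proof}
If $|\ell|_c > |r|_c$ for some $c$, interpret $c$ by $x+1$ and all other
letters by $x$. Otherwise erasing $B$ leaves two different words $\ell'$ and
$r'$ of the same length. Let $c$ be the letter of $\ell'$ at the last
position $i$ where they differ. Interpret $c$ by $2x+1$, the other letters of
$A$ by $2x$, and the letters of $B$ by $x$. Then $[\ell] - [r]$ is a constant
that is at least $2^{i-1} - (1 + 2 + \cdots + 2^{i-2}) = 1$.
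\end{proof}

Now let $\ell \to r$ be critical. Take real numbers $\alpha_c$ and $\gamma_c$
for $c \in \Sigma$, with $\alpha_b = 1$ for $b \in B$, and put
$\alpha^u = \prod_c \alpha_c^{|u|_c}$. The contributions of the letters in
$A$ cancel in the following difference, so
\begin{equation}
\label{eq:delta}
\sum_{\ell = ucv} \alpha^u \gamma_c - \sum_{r = ucv} \alpha^u \gamma_c
= \sum_{b \in B} \gamma_b\,\Delta_b(\alpha) .
\end{equation}
This identity has two readings. If $[c] = \alpha_c x + \gamma_c$, its
left-hand side is $[\ell] - [r]$. If instead $\alpha_c = \deg [c]$ and
$\gamma_c = \log \lc([c])$, its left-hand side is
$\log \lc([\ell]) - \log \lc([r])$, because
$\lc(f \circ g) = \lc(f) \lc(g)^{\deg f}$. Thus degrees act like linear
coefficients. In~\cite{MMT23} this analogy is used to prove undecidability
over $\QQ$ and $\RR$; here it leads to a decision procedure.

To handle equal leading coefficients we use the \emph{offset}
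$\off(f) = f_{m-1}/(m f_m)$ of a polynomial
$f = f_m x^m + f_{m-1} x^{m-1} + \cdots$ of degree $m \geqslant 1$. Comparing
the two highest coefficients gives
\begin{equation}
\label{eq:offset}
\off(f \circ g) = \off(g) \ \text{ if } \deg g \geqslant 2 ,
\qquad
\off\bigl(f(\lambda x + \mu)\bigr) = \frac{\off(f) + \mu}{\lambda}
\ \text{ if } \lambda > 0 .
\end{equation}
For any $H \subseteq A$, the two sides of a critical rule factor as
\begin{equation}
\label{eq:factor}
\ell = u_0 h_1 u_1 \cdots h_k u_k , \qquad r = v_0 h_1 v_1 \cdots h_k v_k ,
\end{equation}
where $h_i \in H$, the words $u_i$ and $v_i$ contain no letter of $H$, and
$u_i$ and $v_i$ agree after erasing $B$.

\begin{lemma}
\label{lem:compare}
Let the letters of a critical rule be assigned non-constant real polynomials
with positive leading coefficients. Suppose that the set $H$ of non-linear
letters is contained in $A$, that $\lc([\ell]) = \lc([r])$, and that $j$ is
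the largest index in \eqref{eq:factor} with $[u_j] \neq [v_j]$. Write
$[u_j] = \lambda x + \mu$ and $[v_j] = \lambda' x + \mu'$. Let
$\sigma = \off([h_j])$ if $j \geqslant 1$, and $\sigma = 0$ if $j = 0$. If
\[
\frac{\sigma + \mu}{\lambda} - \frac{\sigma + \mu'}{\lambda'}
\]
is non-zero, then $[\ell](x) - [r](x)$ has the same sign for all large $x$.
\end{lemma}

\begin{proof}
We have $[\ell] = f \circ g$ and $[r] = \tilde{f} \circ g$, where
$f = [u_0 h_1 \cdots h_j u_j]$, $\tilde{f} = [v_0 h_1 \cdots h_j v_j]$ and
$g = [h_{j+1} u_{j+1} \cdots h_k u_k]$. The polynomials $f$ and $\tilde{f}$
have the same degree, and hence the same leading coefficient. By
\eqref{eq:offset} the displayed number is $\off(f) - \off(\tilde{f})$, so its
sign is that of the leading coefficient of $f - \tilde{f}$. The claim follows
because $g(x)$ tends to infinity.
\end{proof}

\begin{theorem}
\label{thm:poly}
Let $\DD \in \{\NN,\QQ,\RR\}$ and let $\ell \to r$ be a critical string rule.
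\begin{enumerate}
\item
The rule is linearly terminating over $\DD$ if and only if
$\Delta_b(\alpha) > 0$ for some $b \in B$ and
$\alpha \in \DD_{\geqslant 1}^A$.
\item
The rule is polynomially terminating over $\DD$ if and only if it is linearly
terminating over $\DD$, or $\Delta_b(\alpha) \geqslant 0$ for some $b \in B$
and $\alpha \in \NN_{\geqslant 1}^A$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\Delta_b(\alpha) > 0$, interpret $a \in A$ by $\alpha_a x$, the letter
$b$ by $x+1$, and the other letters by $x$. By \eqref{eq:delta} the
difference $[\ell] - [r]$ is the positive constant $\Delta_b(\alpha)$, so the
rule is linearly terminating. Conversely, consider a linear interpretation
$[c] = \alpha_c x + \gamma_c$ that orients the rule. Then
$\alpha^\ell \geqslant \alpha^r$, which forces $\alpha_b = 1$ for all
$b \in B$. So the right-hand side of \eqref{eq:delta} is positive. All
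$\gamma_b$ are non-negative, hence some $\Delta_b(\alpha)$ is positive. This
proves the first statement.

For the if direction of the second statement it remains to treat
$\Delta_b(\alpha) = 0$ with $\alpha \in \NN_{\geqslant 1}^A$. Let
$H = \{a \in A \mid \alpha_a \geqslant 2\}$. For a sign
$\sigma \in \{-1,1\}$ to be chosen, put
\begin{align*}
[h] &= (x + \sigma)^{\alpha_h} \quad\text{for } h \in H , &
[b] &= 2x , &
[c] &= x \quad\text{for all other } c .
\end{align*}
Then $\off([h]) = \sigma$ for $h \in H$, and the second reading of
\eqref{eq:delta} gives $\lc([\ell]) = \lc([r])$. Since
$|\ell|_b \neq |r|_b$, there is a largest index $j$ in \eqref{eq:factor} with
$|u_j|_b \neq |v_j|_b$. We have $j \geqslant 1$, as otherwise
$\Delta_b(\alpha) = |u_0|_b - |v_0|_b \neq 0$. Now $[u_i] = [v_i]$ for
$i > j$, while $[u_j] = \lambda x$ and $[v_j] = \lambda' x$ with
$\lambda \neq \lambda'$. Choose $\sigma$ such that
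$\sigma/\lambda > \sigma/\lambda'$. Lemmas~\ref{lem:compare}
and~\ref{lem:shift} then yield polynomial termination over $\DD$.

For the only-if direction, fix a polynomial interpretation over $\DD$ that
orients the rule, and assume that every $\Delta_b$ is negative on
$\NN_{\geqslant 1}^A$. We construct a linear interpretation. From
$\deg [\ell] \geqslant \deg [r]$ it follows that all letters of $B$ are
linear. So the two degrees are equal and $\lc([\ell]) \geqslant \lc([r])$.
With $\alpha_c = \deg [c]$, identity \eqref{eq:delta} gives
\[
\sum_{b \in B} \log \lc([b]) \cdot \Delta_b(\alpha) \geqslant 0 .
\]
Since $\lc([b]) \geqslant 1$ and $\Delta_b(\alpha) < 0$, we get
$\lc([b]) = 1$ for all $b \in B$, and thus $\lc([\ell]) = \lc([r])$.

Take for $H$ the set of non-linear letters. In \eqref{eq:factor} we then have
$[u_i] = \lambda_i x + \mu_i$ and $[v_i] = \lambda_i x + \mu_i'$, with the
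same $\lambda_i \geqslant 1$ on both sides. As $[\ell] \neq [r]$, there is a
largest $j$ with $\mu_j \neq \mu_j'$, and Lemma~\ref{lem:compare} gives
$\mu_j > \mu_j'$. Reinterpret all letters of $H$ by $Kx$, for a positive
integer $K$. In the resulting linear interpretation the difference of the two
sides is the constant
\[
\sum_{i=0}^{j} \lambda_0 \cdots \lambda_{i-1}\,K^i\,(\mu_i - \mu_i') ,
\]
which is positive for large $K$. So the rule is linearly terminating over
$\DD$.
\end{proof}

\begin{example}
The rule $\m{abbbba} \to \m{bbbbaab}$ is critical, with $A = \{\fa\}$ and
$\Delta_{\fb} = -(t_{\fa} - 2)^2$. So it is polynomially but not linearly
terminating, over each of the three domains. Indeed, $[\fa] = (x+1)^2$ and
$[\fb] = 2x$ give
\[
[\ell] = (16x^2 + 32x + 17)^2 > (16x^2 + 16x + 8)^2 = [r] .
\]
\end{example}

The conditions in Theorem~\ref{thm:poly} include Diophantine inequalities,
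but these have a special form. Call an integer polynomial a \emph{chain
polynomial} if its monomials, taken without coefficients, are totally ordered
by divisibility.

\begin{lemma}
\label{lem:chain}
It is decidable whether a chain polynomial $F$ takes a positive value at some
tuple of positive integers.
\end{lemma}

\begin{proof}
We use induction on the number of indeterminates occurring in $F$. The case
of a constant is trivial. Otherwise let $c$ be the coefficient of the largest
monomial, and let the integer $K$ exceed the sum of the absolute values of
the other coefficients. If all indeterminates of $F$ take values at least
$K$, then the largest monomial is at least $K$ times as large as any other,
so $F$ has the sign of $c$. If $c > 0$ the answer is therefore yes. If
$c < 0$, a positive value requires some indeterminate of $F$ to be less than
$K$. We try the finitely many corresponding substitutions. Each yields a
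chain polynomial with fewer indeterminates.
\end{proof}

\begin{corollary}
\label{cor:poly}
For a single string rule, linear termination and polynomial termination are
decidable over each of $\NN$, $\QQ$ and $\RR$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:noncritical} it suffices to decide the conditions of
Theorem~\ref{thm:poly}. The monomials of $\Delta_b$ come from prefixes of one
word, namely $\ell$ with $B$ erased. So $\Delta_b$ and $\Delta_b + 1$ are
chain polynomials, and Lemma~\ref{lem:chain} decides whether $\Delta_b > 0$
and whether $\Delta_b \geqslant 0$ has a solution in $\NN_{\geqslant 1}^A$.
Solvability of $\Delta_b > 0$ in $\RR_{\geqslant 1}^A$ is
decidable~\cite{T51}. By continuity it is equivalent to solvability in
$\QQ_{\geqslant 1}^A$.
\end{proof}

Together with Corollary~\ref{cor:main} this settles every fixed dimension.

\begin{corollary}
Fix $d \geqslant 1$. The problem whether a single string rule, over an
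arbitrary finite alphabet, is oriented by a matrix interpretation of
dimension $d$ over $\NN$ is decidable if and only if $d = 1$. \qed
\end{corollary}

\end{document}
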